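# SAME RESIDUAL, BOTH LAYERS: A STABILITY BARRIER BETWEEN PARALLEL AND SEQUENTIAL TEST-TIME LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a two-layer fast-weight network, sequential and mini-batch test-time training (TTT) differ at second order by four layer-wise interactions. `FF-TTT` restores the two that act on the output layer. At small steps, neither sequential nor mini-batch TTT amplifies perturbations of a memory that fits its context. We ask which intermediate rules keep this property, and show that exactly four of the sixteen subsets of interactions do: those in which both layers see the same residual. Each of the other twelve, including the subset used by `FF-TTT`, is unstable on suitable blocks at every positive step size and almost every weight. At small steps, no smooth higher-order correction removes the instability. For `FF-TTT`, a generic tight cluster of keys suffices, and the worst-case growth per block of length $b$ is asymptotically $(b^3-b)\eta_1\eta_2(\eta_1+\eta_2)/48$. At large blocks, the error can double every block although each layer alone is stable. Restoring the transposed pair of interactions also takes one WY solve and one linear-attention pass. With normalized Jacobians, it is stable whenever $b\eta_1+\eta_2\le2$.

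## 1 INTRODUCTION

A TTT layer writes its context into a small network by gradient descent (Sun et al., 2025). To parallelize the writes, one usually evaluates a whole block of gradients at the same weights. Anonymous (2026) showed that, for two layers, this drops four second-order terms $\mathcal A_{\alpha\beta}$, each measuring how earlier writes to layer $\beta$ change the gradient of layer $\alpha$. Their method `FF-TTT` restores $\mathcal A_{22}$ by a WY solve and $\mathcal A_{21}$ by feature transport.

That analysis concerns accuracy over one block. A recurrent memory must also survive many blocks. If it already fits its context, further consistent data should not push it away. Sequential and mini-batch TTT both pass this test at small steps. *RQ: Which of the four interactions can be restored without making a correct memory unstable?*

Arrange the interactions in a $2\times2$ matrix. Restoring a row makes one layer accurate, and `FF-TTT` restores the second row. We prove that stability requires restoring whole columns. Otherwise the layers weight the tokens of a block differently. On keys that lie within $\varepsilon$ of one another, this disagreement produces a force of order $\varepsilon$ that can have either sign, while the restoring force of gradient descent has order $\varepsilon^2$.

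Our contributions are:

- We classify the stable interaction patterns and show that the obstruction holds for every smooth rule with the same second-order expansion (Section 3.2).
- For `FF-TTT`, we compute the unstable eigenvalues on clustered keys and the sharp worst-case growth rate (Section 3.3). We also exhibit fast growth on well-separated keys in random order (Section 5).
- We show that the pair $\{\mathcal A_{12},\mathcal A_{22}\}$ is stable at output-layer steps independent of $b$. Further refinement alternates between stable and unstable rules (Section 4).

## 2 Background and Related Work

### 2.1 Test-Time Training

**Network.** We consider
$$f_W(k)=W_2h(k),\qquad h_i(k)=\psi(U_ik),\quad i=1,\dots,m,$$
with first layer $W_1=(U_1,\dots,U_m)$, $U_i\in\mathbb R^{\nu\times d}$, and output layer $W_2\in\mathbb R^{p\times m}$. The function $\psi:\mathbb R^\nu\to\mathbb R$ is real analytic, with $\psi(0)=0$ and $\psi\not\equiv0$. This includes linear, tanh, GELU and SiLU units, as well as SwiGLU, for which $\psi(a,z)=\mathrm{SiLU}(a)z$. Keys are unit vectors and $d\ge2$. A block consists of $b\ge2$ pairs $(k_t,v_t)$ with losses $\ell_t=\frac12\|f_W(k_t)-v_t\|^2$. Layer $\alpha$ has step size $\eta_\alpha>0$.

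**Interaction patterns.** For $S\in\mathbb R^{2\times2}$, define the rule $T^S$ by
$$\hat g_{\alpha,t}=\nabla_\alpha\ell_t\Big(W_1-S_{\alpha1}\eta_1\sum_{i<t}\hat g_{1,i},\;W_2-S_{\alpha2}\eta_2\sum_{i<t}\hat g_{2,i}\Big),\qquad T^S_\alpha=W_\alpha-\eta_\alpha\sum_t\hat g_{\alpha,t}.$$
Write $g_{\alpha,t}$ and $H_{\alpha\beta,t}$ for the gradients and Hessian blocks at $W$, and set $\mathcal A_{\alpha\beta}=\sum_tH_{\alpha\beta,t}\sum_{i<t}g_{\beta,i}$. With $\eta=\eta_1+\eta_2$, Taylor expansion gives
$$T^S_\alpha=W_\alpha-\eta_\alpha\sum_tg_{\alpha,t}+\sum_\beta S_{\alpha\beta}\,\eta_\alpha\eta_\beta\,\mathcal A_{\alpha\beta}+\mathcal O(\eta^3).\tag{1}$$
Mini-batch TTT is $S=0$, and sequential TTT is the all-ones matrix. `FF-TTT` is the rule with rows $(0,0)$ and $(1,1)$, except that it linearizes the features in the first-layer displacement. Without transport, its rows are $(0,0)$ and $(0,1)$.

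**Other parallel forms.** The delta rule has an exact chunkwise form (Yang et al., 2024). DeltaTTT applies it to each layer with a local loss (Li et al., 2026). ParaTTT alternates parallel forward, delta-rule and backward passes, and converges to sequential TTT under contraction conditions (Loo et al., 2026). Section 4 uses those passes and determines where they can be stopped when the state is carried across blocks.

### 2.2 Stability of Gradient Recurrences

Golovanev et al. (2027) derive stable step ranges for chunked TTT with a linear memory. Divergence of deep memories as the step grows is studied in arXiv:2612.29065. In pipeline parallelism, unequal forward and backward delays can worsen divergence (Yang et al., 2021). For the rules we identify, the range of steps that is safe for all blocks is empty.

The closest mechanism is the unmatched backprojector in tomography. There, an iteration $I-\eta BA$ with $B\ne A^\top$ can diverge for every $\eta>0$ (Dong et al., 2019). Off-policy temporal-difference learning fails similarly (Baird, 1995). In those examples the mismatch is present from the outset. Here it is created by an accuracy correction and vanishes as $\eta\to0$. Our positive results use the standard energy argument for LMS (see Hassibi et al., 1996).

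## 3 Stability Analysis of TTT

### 3.1 Linearization at an Exact Memory

Call $W^*$ an *exact memory* for a block if $f_{W^*}(k_t)=v_t$ for all $t$. A *block rule* is any update $T$ that fixes exact memories and is smooth in the weights, keys, values and step sizes, including at zero steps.

Let $\xi_\alpha=(W_\alpha-W^*_\alpha)/\sqrt{\eta_\alpha}$ and $A_{\alpha,t}=\sqrt{\eta_\alpha}\,D_{W_\alpha}f_{W^*}(k_t)$. Stack the $A_{\alpha,t}$ over tokens into $A_\alpha$, and put $A=[A_1\;A_2]$. To first order, the entrance residual is $r=A\xi$. Differentiating the identity $T(W;k,f_W(k))=W$ gives the linearized update
$$\xi^+=(I-BA)\xi,$$
where $B_\alpha=\eta_\alpha^{-1/2}\,\partial T_\alpha/\partial v$.

The rule is *nonexpansive* on the block if $\|I-BA\|\le1$. Since the norm does not depend on the block, this controls arbitrary streams fitted by $W^*$. The rule is *unstable* on the block if $I-BA$ has an eigenvalue of modulus greater than one. Proposition 4.2 gives nonlinear consequences.

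**Assumption 3.1 (Normalization).** *$\|D_{W_\alpha}f_{W^*}(k_t)\|_{\rm op}\le1$ for both layers and all tokens.*

Other bounds can be absorbed into the steps. We use this assumption only where stated.

**Layer residuals.** Let $K_\alpha=A_\alpha A_\alpha^\top$, and let $L_\alpha$ be its strictly lower block-triangular part. All residuals vanish at $W^*$, so $T^S$ linearizes to
$$\xi_\alpha^+=\xi_\alpha-A_\alpha^\top\rho^\alpha,\qquad\rho^\alpha=r-\sum_\beta S_{\alpha\beta}L_\beta\rho^\beta.\tag{2}$$
Here $\rho^\alpha$ is the residual seen by layer $\alpha$. Linearizing the features changes the update only at second order in $\xi$, so `FF-TTT` has
$$\rho^1=r,\qquad(I+L_2)\rho^2=(I-L_1)r.\tag{3}$$

More generally, call a rule *polynomial* if it linearizes to $\xi_\alpha^+=\xi_\alpha-A_\alpha^\top F_\alpha r$, where $F_\alpha$ is a fixed polynomial in $L_1,L_2$ with constant term $I$. Every $T^S$ is polynomial, because products of $b$ strictly lower block-triangular matrices vanish.

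### 3.2 Which Interactions Can Be Restored

**Proposition 3.2 (Shared residuals).** *Suppose both rows of $S$ equal $(s_1,s_2)$. Under Assumption 3.1, $T^S$ is nonexpansive whenever*
$$\sum_\beta\eta_\beta\big(b|1-s_\beta|+|s_\beta|\big)\le2.$$

The proof is in Appendix A.1. For the converse, fix a unit key $k$ and offsets $\delta_1,\dots,\delta_b\perp k$. The *clustered block* is
$$k_t=\frac{k+\varepsilon\delta_t}{\|k+\varepsilon\delta_t\|},\qquad v_t=f_{W^*}(k_t).\tag{4}$$
The two layers have tangent kernels $\kappa_1$ and $\kappa_2I_p$, where
$$\kappa_1(k',k)=(k'^\top k)\,W_2\,\mathrm{diag}\big(\nabla\psi(U_ik')^\top\nabla\psi(U_ik)\big)W_2^\top,\qquad\kappa_2(k',k)=h(k')^\top h(k),$$
evaluated at $W^*$. Set $P=\eta_1\kappa_1(k,k)$ and $q=\eta_2\kappa_2(k,k)$.

At $\varepsilon=0$, a polynomial rule satisfies $\sum_t(F_\alpha r)_t=\sum_tw^\alpha_tr_t$, where each $w_t^\alpha$ is a polynomial in $(P,q)$. We call $w^\alpha_t$ the *token weights* of layer $\alpha$.

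**Theorem 3.3 (Different token weights are unstable).** *Suppose a polynomial rule has $w^1_t\not\equiv w^2_t$ for some $t$. Fix any $\eta_1,\eta_2>0$ and any unit key $k$. For Lebesgue-almost every $W^*$, there are offsets for which the rule is unstable on block (4) for all sufficiently small $\varepsilon>0$.*

The proof is in Appendix A.3. For $T^S$, equation (2) gives $w^\alpha_{b-1}=1-S_{\alpha1}P-S_{\alpha2}q$. The theorem therefore applies whenever the rows of $S$ differ. Assumption 3.1 holds on a neighborhood of $W^*=0$, so we obtain a classification.

**Corollary 3.4 (Classification).** *There are positive steps at which $T^S$ is nonexpansive on every block satisfying Assumption 3.1 if and only if the rows of $S$ are equal.*

Table 1: The sixteen subsets of interactions under Assumption 3.1.

| Restored interactions | Rule | Guarantee |
|---|---|---|
| none | mini-batch | nonexpansive if $b\eta_1+b\eta_2\le2$ |
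| $\mathcal A_{11},\mathcal A_{21}$ | token-level first layer | nonexpansive if $\eta_1+b\eta_2\le2$ |
| $\mathcal A_{12},\mathcal A_{22}$ | residual transport (Section 4) | nonexpansive if $b\eta_1+\eta_2\le2$ |
| all four | sequential | nonexpansive if $\eta_1+\eta_2\le2$ |
| the other twelve subsets | includes `FF-TTT`, with or without transport | unstable blocks exist for all $\eta_1,\eta_2>0$ |

One might hope to repair an unstable pattern through its higher-order terms. The next theorem excludes this without assuming any structure on those terms.

**Theorem 3.5 (Stability barrier).** *Let $T$ be any block rule with expansion (1), where the rows of $S$ differ. Fix $k$ and the ratio $\eta_1:\eta_2$. For almost every $W^*$ and every sufficiently small $\eta>0$, the rule is unstable on some block (4).*

The proof is in Appendix A.4. In particular, at small steps *no stable rule can take the mini-batch step in $W_1$ while matching the sequential $W_2$ endpoint through second order.* This is the specification that `FF-TTT` was designed to meet.

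### 3.3 The Unstable Modes of FF-TTT

For $q>0$, define
$$C_\delta=\partial_\delta\kappa_1-\frac{\partial_\delta\kappa_2}{\kappa_2}\,\kappa_1,$$
where everything is evaluated at $(k,k)$ and $\partial_\delta$ differentiates the first argument along $\delta\perp k$. This $p\times p$ matrix is symmetric and linear in $\delta$.

**Proposition 3.6 (Two centroids).** *Let $q\notin\{0,2\}$, and put*
$$\omega_t=\frac{(1-q)^{b-t}}{\sum_i(1-q)^{b-i}},\qquad\bar\delta=\frac1b\sum_t\delta_t-\sum_t\omega_t\delta_t.$$

*(i) Each nonzero eigenvalue $\lambda$ of $C_{\bar\delta}$ gives an eigenvalue $1-\varepsilon b\eta_1\lambda+o(\varepsilon)$ of the linearized `FF-TTT` update on block (4).*

*(ii) Take SwiGLU with i.i.d. standard Gaussian first-layer entries and a square invertible $W_2^*$. For any deterministic steps and offsets, with the offsets not all equal, the fraction of negative eigenvalues of $C_{\bar\delta}$ tends to $1/2$ in probability as $m\to\infty$.*

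The proof is in Appendix A.5. The vector $\bar\delta$ is the gap between the plain centroid of the keys and their recency-weighted centroid. By (ii), the offsets need not be adversarial. A sufficiently tight cluster makes at least $(\frac12-o(1))m$ modes of a wide random network grow.

**Theorem 3.7 (Sharp growth rate).** *Let $\tau=b(\eta_1+\eta_2)$ be at most a small absolute constant. Over all networks and blocks satisfying Assumption 3.1, the supremum of the spectral radius of the linearized `FF-TTT` update is*
$$1+\big(1+\mathcal O(\tau)\big)\,\Gamma,\qquad\Gamma=\frac{b^3-b}{48}\,\eta_1\eta_2(\eta_1+\eta_2),$$
*with an absolute implied constant.*

The proof is in Appendix A.6. The growth is cubic in the steps, so it has the size of the remainder in a second-order analysis. By Theorem 3.5, its presence is nevertheless decided by the second-order terms.

## 4 Residual Transport

### 4.1 Parallel Form

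Only one stable pattern in Table 1 keeps a token-level output memory while avoiding the first-layer recurrence behind $\mathcal A_{11}$. It is $\{\mathcal A_{12},\mathcal A_{22}\}$, the transpose of the `FF-TTT` pattern. We call it *residual transport*, since it passes the residuals of the WY solve back to the first layer.

Run the WY solve on the entrance features $\Phi=[h_1,\dots,h_b]$. It returns writes $Z=[z_1,\dots,z_b]$ with $W_{2,t}=W_2+\sum_{i\le t}z_ih_i^\top$, and the residual of token $t$ is $\rho_t=-z_t/\eta_2$. The first-layer gradient needs the vectors $W_{2,t-1}^\top\rho_t$, which are the columns of
$$-\eta_2^{-1}\big(W_2^\top Z+\Phi\,\mathcal U(Z^\top Z)\big).$$
Here $\mathcal U$ keeps the strict upper triangle. This is one causal linear-attention pass, placed after the solve. The same feature gradients are computed in the readout pass of Loo et al. (2026).

### 4.2 Higher-Order Refinement

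Start with the constant trajectory $W^{[0]}_{1,t}=W_1$. Sweep $n$ starts both layers at their entrance values and computes
$$W^{[n]}_{\alpha,t}=W^{[n]}_{\alpha,t-1}-\eta_\alpha\nabla_\alpha\ell_t\big(W^{[n-1]}_{1,t-1},W^{[n]}_{2,t-1}\big),$$
first for $\alpha=2$ by a solve, and then for $\alpha=1$ by a backward pass. This is the ParaTTT iteration without damping or decay.

Let $R_n$ return $(W^{[n]}_{1,b},W^{[n]}_{2,b})$. Let $R_{n+1/2}$ perform one more solve and return $(W^{[n]}_{1,b},W^{[n+1]}_{2,b})$. Thus $R_1$ is residual transport.

**Theorem 4.1 (Where to stop).** *Under Assumption 3.1, every $R_n$ is nonexpansive when $\eta_2\le1$ and $b\eta_1\le1/5$. For $n\ge2$, it matches sequential TTT through second order in both layers. For every $1\le n<b$, the rule $R_{n+1/2}$ is unstable in the sense of Theorem 3.3.*

The proof is in Appendix A.7. The next result, proved in Appendix A.8, returns to the nonlinear updates.

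**Proposition 4.2 (Retention).**

*(i) Suppose a rule is unstable on a block. There is $c>0$ such that, for every small $\varepsilon_0$, repeating the block raises the residual norm above $c$ within $\mathcal O(\log(1/\varepsilon_0))$ blocks, from some state with $\|\xi\|=\varepsilon_0$.*

*(ii) Consider residual transport with $b\eta_1+\eta_2<2$ on any stream fitted by $W^*$, and suppose Assumption 3.1 holds on a neighborhood of $W^*$. From every state with small $\|\xi\|=\varepsilon_0$, the rule keeps $\|\xi\|\le2\varepsilon_0$ for $\Omega(\varepsilon_0^{-2})$ blocks. Its total loss over that period is $\mathcal O(\varepsilon_0^2)$.*

## 5 A Large-Block Example

When $b\eta_2$ is large, instability requires neither nearby keys nor a periodic stream. Take a single linear unit $f(k)=w\,u^\top k$ with $w^*=1$, and two unit keys satisfying
$$k_A^\top k_B=\tfrac45,\qquad v_A=u^{*\top}k_A=1,\qquad v_B=u^{*\top}k_B=\tfrac14.$$
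Each block contains $b/2$ copies of one pair followed by $b/2$ copies of the other. Set $\eta_1=1/b$ and $\eta_2=1/2$. Assumption 3.1 holds. Sequential TTT and residual transport are nonexpansive, as is either layer of `FF-TTT` when the other is frozen.

**Proposition 5.1 (Fast growth).** *For a suitable initial perturbation, the linearized `FF-TTT` residual grows by a factor $2.1+o(1)$ per block when $A$ always precedes $B$. If independent fair coins choose the orders, it grows almost surely at rate $\sqrt{1.26}+o(1)\approx1.12$ per block. Here $o(1)$ refers to $b\to\infty$.*

The proof is in Appendix A.9.

## 6 Discussion

### 6.1 Operating Regime

The unstable blocks in Theorems 3.3 and 3.5 depend on the step sizes. The conclusion is that no step size is safe for all blocks. Growth also takes repeated blocks to become visible. The training sequences of Anonymous (2026) span at most two blocks, so our results do not conflict with the gains reported there. They bear on running such a memory over much longer contexts.

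### 6.2 Token-Wise Step Sizes

A token-dependent factor shared by both layers can be absorbed into $A$, and our stability bounds then apply with the largest steps. Separate factors behave differently. Mini-batch TTT with fixed positive steps $\eta_\alpha\beta_{\alpha,t}$ has token weights $w^\alpha_t=\beta_{\alpha,t}$. If the two sequences are not proportional, Lemmas A.1–A.3 give the conclusion of Theorem 3.3. A shared residual should therefore come with a shared learning-rate gate.

## 7 Conclusion

Restoring a subset of the causal interactions preserves stability exactly when both layers see the same residual. Making only the output layer second-order accurate violates this condition, and higher-order terms cannot repair it. Exchanging $\mathcal A_{21}$ for $\mathcal A_{12}$ restores stability using the same parallel primitives. A second sweep adds second-order accuracy in both layers.

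## A Theoretical Results and Proofs

**Conventions.** Weights are vectorized. Vectors carry the Euclidean norm and linear maps the operator norm. Write $A_t=[A_{1,t}\;A_{2,t}]$, and let $D_\alpha$ be the block diagonal of $K_\alpha$, so that $K_\alpha=L_\alpha+L_\alpha^\top+D_\alpha$. Assumption 3.1 gives
$$\|A_t\|^2\le\eta,\qquad\|D_\alpha\|\le\eta_\alpha,\qquad\|K_\alpha\|,\|L_\alpha\|\le b\eta_\alpha.$$
The map $\mathbf 1:\mathbb R^p\to\mathbb R^{bp}$ copies a vector to every token.

### A.1 Proof of Proposition 3.2

If both layers use the same residual $\rho$, then $\xi^+=\xi-A^\top\rho$, and hence
$$\|\xi^+\|^2-\|\xi\|^2=-2\langle\rho,r\rangle+\langle\rho,(K_1+K_2)\rho\rangle.\tag{5}$$
With equal rows, (2) gives $\rho^1=\rho^2=\rho$ and $r=\rho+s_1L_1\rho+s_2L_2\rho$. Since $2\langle\rho,L_\beta\rho\rangle=\langle\rho,(K_\beta-D_\beta)\rho\rangle$, the right side of (5) equals
$$-2\|\rho\|^2+\sum_\beta\big\langle\rho,\big((1-s_\beta)K_\beta+s_\beta D_\beta\big)\rho\big\rangle.$$
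The stated condition makes this nonpositive. □

### A.2 Eigenvalues on Clustered Blocks

We use the following result (Kato, 1995, Theorem II.5.4). Let $N(\varepsilon)$ be differentiable at $0$, and let $0$ be a semisimple eigenvalue of $N(0)$ with spectral projector $\Pi$. The eigenvalues of $N(\varepsilon)$ that tend to $0$ are $\varepsilon\mu+o(\varepsilon)$, where $\mu$ ranges, with multiplicity, over the eigenvalues of $\Pi N'(0)\Pi$ on the range of $\Pi$.

Below, $B$ and $A'=dA/d\varepsilon$ are evaluated at $\varepsilon=0$. There all tokens have the same scaled Jacobian $a=[a_1\;a_2]$, so $A(0)=\mathbf 1a$. Put $Y=aB$.

**Lemma A.1 (Splitting).** *For any block rule with $Y\mathbf 1$ invertible, let $\Pi=I-\mathbf 1(Y\mathbf 1)^{-1}Y$. Each nonzero eigenvalue $\mu$ of $\Pi A'B\Pi$ gives an eigenvalue $1-\varepsilon\mu+o(\varepsilon)$ of the linearized update. If $\operatorname{tr}(A'B\Pi)\ne0$, then one of the offset sequences $\pm(\delta_t)$ is unstable for all small $\varepsilon>0$.*

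*Proof.* Let $N(\varepsilon)=A(\varepsilon)B(\varepsilon)$, which has the same nonzero eigenvalues as $B(\varepsilon)A(\varepsilon)$. The matrix $N(0)=\mathbf 1Y$ is invertible on the range of $\mathbf 1$ and vanishes on the complementary space $\ker Y$. Thus $0$ is semisimple with projector $\Pi$.

We have $N'(0)=A'B+\mathbf 1aB'$ and $\Pi\mathbf 1=0$, so Kato's theorem gives the first claim. Negating the offsets negates $A'$ and leaves $B$ unchanged. For one sign, the trace is therefore negative. Some $\mu$ then has negative real part, and $|1-\varepsilon\mu+o(\varepsilon)|>1$. □

**Lemma A.2 (Reduced matrix).** *Suppose $B_\alpha r=a_\alpha^\top\sum_tw^\alpha_tr_t$, with weights polynomial in $(P,q)$. Put*
$$X_\alpha=\sum_tw^\alpha_t,\qquad\Delta=PX_1+qX_2,\qquad Q_t=X_2w^1_t-X_1w^2_t.$$
*If $q>0$ and $\Delta$ is invertible, then $Y\mathbf 1=\Delta$, and $\Pi A'B\Pi$ has the same nonzero eigenvalues, with multiplicity, as*
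$$M=\eta_1\sum_t\big[w^1_t-X_1\Delta^{-1}(Pw^1_t+qw^2_t)\big]C_{\delta_t}=\eta_1q\,\Delta^{-1}\sum_tQ_tC_{\delta_t}.\tag{6}$$

*Proof.* Write $Y_\alpha r=\sum_tw_t^\alpha r_t$. Then $Y=PY_1+qY_2$, so $Y\mathbf 1=\Delta$. Also,
$$(A'Br)_t=\eta_1(\partial_{\delta_t}\kappa_1)Y_1r+\eta_2(\partial_{\delta_t}\kappa_2)Y_2r.$$
On $\ker Y$ we have $Y_2r=-PY_1r/q$, so this equals $\eta_1C_{\delta_t}Y_1r$.

Let $\mathcal C$ stack the matrices $C_{\delta_t}$. We have shown that $\Pi A'B\Pi=(\Pi\mathcal C)(\eta_1Y_1\Pi)$. Reversing the factors gives $\eta_1Y_1\Pi\mathcal C$, which is the first expression in (6). The second follows because polynomials in $(P,q)$ commute. □

**Lemma A.3 (Genericity).** *Let $Q,\Delta$ be polynomials in two variables with $Q\not\equiv0$ and $\Delta(0,\cdot)\not\equiv0$. Fix positive steps, a unit key $k$, and a nonzero $\delta\perp k$. For almost every $W^*$, we have $q>0$, the matrix $\Delta(P,q)$ is invertible, and*
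$$\operatorname{tr}\big[\Delta(P,q)^{-1}Q(P,q)C_\delta\big]\ne0.$$

*Proof.* The function $q\det(\Delta)\operatorname{tr}[\operatorname{adj}(\Delta)\,Q\,\kappa_2C_\delta]$ is real analytic on the whole weight space. Its zero set has measure zero unless it vanishes identically. It therefore suffices to find one suitable weight.

Take $U_i=0$ for $i\ge2$ and $W_2=we_1e_1^\top$. The vectors $u=U_1k$ and $\zeta=U_1\delta$ can be prescribed independently. With $x=\eta_1w^2\|\nabla\psi(u)\|^2$, we get
$$P=xe_1e_1^\top,\qquad q=\eta_2\psi(u)^2,\qquad C_\delta=\frac{x}{\eta_1}\,\partial_\zeta\log\frac{\|\nabla\psi\|}{|\psi|}(u)\;e_1e_1^\top.$$

Since $\psi$ is analytic and nonconstant, there is a ball on which neither $\psi$ nor $\nabla\psi$ vanishes. The ratio $\|\nabla\psi\|/|\psi|$ is not constant there. If it were, analyticity would give $\|\nabla\psi\|^2=c\psi^2$ everywhere, and Grönwall's inequality along rays from $\psi(0)=0$ would force $\psi\equiv0$.

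Hence there is a nonempty open set of $u$ in this ball for which some $\zeta$ makes $C_\delta\ne0$. For these $u$ and $w>0$, the map $(u,w)\mapsto(x,q)$ has rank two, so its image is open. Choose a point of the image at which the nonzero polynomial $Q(x,q)\Delta(x,q)\Delta(0,q)$ does not vanish. The corresponding weight has all the required properties. □

### A.3 Proof of Theorem 3.3

Each $F_\alpha$ is unit lower block triangular, so $w_b^\alpha=1$. Suppose every $Q_t$ vanished identically. The case $t=b$ would give $X_1\equiv X_2$. This polynomial is nonzero, since it equals $b$ at the origin, so $w^1_t\equiv w_t^2$ would follow for every $t$. This contradicts the hypothesis.

Choose $t$ with $Q_t\not\equiv0$, set $\delta_t=\delta\neq0$, and set the other offsets to zero. Since $\Delta(0,q)=qX_2(0,q)\not\equiv0$, Lemma A.3 shows that $\operatorname{tr}M\ne0$ for almost every $W^*$. Lemmas A.2 and A.1 finish the proof. □

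### A.4 Proof of Theorem 3.5

Constants here may depend on $b$, $W^*$, the step ratio and the rule. Assume $h(k)\ne0$, which holds almost everywhere.

*The pattern rule.* Put $E_\alpha=S_{\alpha1}P+S_{\alpha2}q$. Equation (2) gives $w_t^\alpha=1-(b-t)E_\alpha+\mathcal O(\eta^2)$. Therefore
$$\Delta=b(P+q)+\mathcal O(\eta^2),\qquad Q_t=b\Big(\frac{b+1}2-t\Big)(E_2-E_1)+\mathcal O(\eta^2).$$
Take $\delta_b=\delta\ne0$ and all other offsets zero. By (6),
$$\operatorname{tr}M=\frac{1-b}{2}\,\eta_1q\operatorname{tr}\big[(P+q)^{-1}(E_2-E_1)C_\delta\big]+\mathcal O(\eta^3).$$
The leading term has the form $c(W^*)\eta^2$. The rows of $S$ differ, so $E_2-E_1\not\equiv0$, and Lemma A.3 gives $c(W^*)\ne0$ almost everywhere.

*The general rule.* The smooth function $T-T^S$ vanishes through second order in $\eta$ for all inputs. Hence $\partial_vT=\partial_vT^S+\mathcal O(\eta^3)$. In $Y$ and $A'B$ the scaling factors $\sqrt{\eta_\alpha}$ cancel, so each is a step-independent matrix times $\partial_vT$. Both are therefore $\mathcal O(\eta)$ and differ from their counterparts for $T^S$ by $\mathcal O(\eta^3)$.

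It follows that $Y\mathbf 1$ is invertible for small $\eta$, with inverse $\mathcal O(\eta^{-1})$, and that the two projectors differ by $\mathcal O(\eta^2)$. Thus
$$\operatorname{tr}(A'B\Pi)=c(W^*)\eta^2+\mathcal O(\eta^3)\ne0$$
for small $\eta$, and Lemma A.1 applies. □

### A.5 Proof of Proposition 3.6

(i) At $\varepsilon=0$, put $\pi_t=\sum_{i\le t}(Pr_i+q\rho^2_i)$. Equation (3) reads $\rho_t^2=r_t-\pi_{t-1}$, so
$$\pi_t=(1-q)\pi_{t-1}+(P+q)r_t.$$
Since $Yr=\pi_b$, we obtain $Pw_t^1+qw_t^2=(P+q)(1-q)^{b-t}$. For $q\notin\{0,2\}$, the sum $\Delta$ of these matrices is invertible, and $\Delta^{-1}(Pw^1_t+qw^2_t)=\omega_t$. Also $w_t^1=1$ and $X_1=b$. Equation (6) becomes $M=b\eta_1C_{\bar\delta}$, and Lemma A.1 gives the claim.

(ii) The vector $\bar\delta$ is a nonzero multiple of
$$\sum_t(1-q)^{b-t}\Big(\delta_t-\frac1b\sum_i\delta_i\Big),$$
which is a nonzero vector polynomial in $q$. The law of $q$ has no atoms, so $\bar\delta\ne0$ and $q\notin\{0,2\}$ almost surely.

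Rescale $\bar\delta$ to unit length, and let $u_i=U_ik$ and $\zeta_i=U_i\bar\delta$. The vector $\bar\delta$ is orthogonal to $k$ and depends on the weights only through the $u_i$. Hence the $\zeta_i$ are independent standard Gaussians, independent of all the $u_i$. Differentiating the kernels gives
$$C_{\bar\delta}=W_2\,\mathrm{diag}\big(\|\nabla\psi(u_i)\|^2(x_i-\gamma)\big)W_2^\top,$$
where
$$x_i=\frac{\nabla\psi(u_i)^\top\nabla^2\psi(u_i)\zeta_i}{\|\nabla\psi(u_i)\|^2},\qquad\gamma=\frac{\sum_i\psi(u_i)\nabla\psi(u_i)^\top\zeta_i}{\sum_i\psi(u_i)^2}.$$
By Sylvester's law of inertia, the number of negative eigenvalues is $\#\{i:x_i<\gamma\}$.

For SwiGLU, $\|\nabla\psi\|^2$ is analytic and nonconstant, so $\nabla^2\psi\,\nabla\psi\ne0$ almost everywhere. The $x_i$ are therefore i.i.d., symmetric and atomless. The law of large numbers gives $\gamma\to0$ in probability, and the Glivenko–Cantelli theorem gives the limit $1/2$. □

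### A.6 Proof of Theorem 3.7

All implied constants are absolute.

*Upper bound.* Let $\xi=(x,y)$ be a complex unit vector with $BA\xi=\lambda\xi$. Inner products are linear in the second argument. Put $\rho=\rho^2$ and
$$\gamma_t=(A_{1,t}^\top r_t,\;A_{2,t}^\top\rho_t),\qquad\pi_t=\sum_{i<t}\gamma_i.$$
Then $\rho_t=r_t-A_t\pi_t$ and $\sum_t\gamma_t=\lambda\xi$. Equation (3) gives $\|\rho\|\le(1+\mathcal O(\tau))\|r\|$. Using Cauchy–Schwarz for the second bound, we obtain
$$\sum_t\|\gamma_t\|^2\le(1+\mathcal O(\tau))\,\eta\|r\|^2,\qquad\sum_t\|A_t\pi_t\|^2=\mathcal O(\tau^2\|r\|^2).\tag{7}$$

Decompose $A_{2,t}y=(\eta_2/\eta)r_t+u_t$, where $u_t=(\eta_1A_{2,t}y-\eta_2A_{1,t}x)/\eta$. Then $\|u_t\|^2\le\eta_1\eta_2/\eta$, so $\|A_t^\top u_t\|^2\le\eta_1\eta_2$. Let $V_i=\sum_{t>i}A_t^\top u_t$. Pairing the eigenvalue equation with $\xi$ and using (7) gives
$$\lambda=\|r\|^2-\sum_t\langle A_{2,t}y,A_t\pi_t\rangle=(1+\mathcal O(\tau))\|r\|^2-\sum_i\langle V_i,\gamma_i\rangle.\tag{8}$$

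The mean $\bar V$ of $V_1,\dots,V_b$ has norm at most $\tau$, and
$$\sum_i\|V_i-\bar V\|^2=\frac1b\sum_{i<j}\|V_i-V_j\|^2\le\frac{\eta_1\eta_2}{b}\sum_{i<j}(j-i)^2=\frac{4\Gamma}{\eta}.$$
The last sum in (8) equals $\lambda\langle\bar V,\xi\rangle+\sum_i\langle V_i-\bar V,\gamma_i\rangle$. Move the first term to the left side and bound the second by Cauchy–Schwarz and (7). For an absolute constant $C$, this yields
$$\big|\lambda-\|r\|^2\big|\le C\tau\|r\|^2+2(1+C\tau)\sqrt\Gamma\,\|r\|.$$
Since $\|r\|^2\le\tau\le1$,
$$|1-\lambda|\le1-(1-C\tau)\|r\|^2+2(1+C\tau)\sqrt\Gamma\,\|r\|\le1+\frac{(1+C\tau)^2}{1-C\tau}\,\Gamma.$$

*Lower bound.* Let $c_t=1-\eta(t-1)/2$. Take $f(k)=w\,u^\top k$ with
$$w^*=1,\qquad u^*=(0,R),\qquad k_t=\Big(\sqrt{1-c_t^2/R^2},\;c_t/R\Big).$$
Assumption 3.1 holds. As $R\to\infty$, one parameter decouples, and the other two have $A_1=\sqrt{\eta_1}\,\mathbf 1$ and $A_2=\sqrt{\eta_2}\,c$. By continuity of the spectral radius, it suffices to treat this limit.

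Here $F_2=(I+L_2)^{-1}(I-L_1)$, and the Neumann series shows that $\tilde c=F_2^\top c$ satisfies $\tilde c_t=c_t-\eta(b-t)+\mathcal O(\tau^2)$. With bars denoting means over tokens,
$$c_t-\bar c=-\tfrac\eta2(t-\bar t),\qquad\tilde c_t=\text{const}+\tfrac\eta2(t-\bar t)+\mathcal O(\tau^2).$$
Since $\sum_t(t-\bar t)^2=(b^3-b)/12$, the $2\times2$ matrix $BA$ has
$$\det(BA)=\eta_1\eta_2\,b\sum_t(c_t-\bar c)\tilde c_t=-(1+\mathcal O(\tau))\,\tau\Gamma,\qquad\operatorname{tr}(BA)=(1+\mathcal O(\tau))\,\tau.$$
As $\Gamma=\mathcal O(\tau^3)$, one of its eigenvalues is $-(1+\mathcal O(\tau))\Gamma$. □

### A.7 Proof of Theorem 4.1

The linearized residuals of the sweeps obey $\rho^{[0]}=0$ and
$$(I+L_2)\rho^{[n]}=r-L_1\rho^{[n-1]}.$$
With $G=(I+L_2)^{-1}$ and $\Theta=-GL_1$, this gives $\rho^{[n]}=(I-\Theta^n)(I-\Theta)^{-1}Gr$.

*Stability.* For $\eta_2\le1$ and any $z$,
$$\langle z,(I+L_2)z\rangle=\|z\|^2+\tfrac12\langle z,(K_2-D_2)z\rangle\ge\tfrac12\|z\|^2.$$
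Thus $\|G\|\le2$ and $\|\Theta\|\le2/5$. For $n\ge2$, the identity $\rho^{[n-1]}=(I-\Theta^{n-1})(I-\Theta^n)^{-1}\rho^{[n]}$ gives
$$\|\rho^{[n-1]}\|\le\frac{1+2/5}{1-4/25}\,\|\rho^{[n]}\|=\tfrac53\|\rho^{[n]}\|.$$
This bound is trivial for $n=1$. Both layers of $R_n$ use $\rho=\rho^{[n]}$, so (5) equals
$$-2\|\rho\|^2+\langle\rho,(D_2+K_1)\rho\rangle-2\langle\rho,L_1\rho^{[n-1]}\rangle\le\big(-2+1+\tfrac15+\tfrac23\big)\|\rho\|^2\le0.$$

*Accuracy.* Fix $b$. If $W_1^{[n-1]}$ is within $\mathcal O(\eta^n)$ of the sequential trajectory, induction over tokens shows that both $W^{[n]}_2$ and $W^{[n]}_1$ are within $\mathcal O(\eta^{n+1})$. The trajectory $W_1^{[0]}$ has error $\mathcal O(\eta)$, so $R_n$ has error $\mathcal O(\eta^{n+1})$.

*Instability.* The rule $R_{n+1/2}$ is polynomial, with $F_2-F_1=\Theta^nG$. On a constant block, $G$ is unit lower block triangular and $\Theta$ is strictly lower block triangular with first subdiagonal $-P$. Column $b-n$ of $\Theta^nG$ therefore vanishes except for the entry $(-P)^n$ in row $b$. Hence $w^2_{b-n}-w^1_{b-n}=(-P)^n\not\equiv0$, and Theorem 3.3 applies. □

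### A.8 Proof of Proposition 4.2

Constants may depend on $b$, the steps, the network and the neighborhood.

(i) Split the weight space into invariant subspaces $E\oplus F$ of $I-BA$, where $E$ collects the eigenvalues of modulus greater than one. Choose norms in which $I-BA$ expands $E$ by at least $\lambda_1$ and has norm at most $\lambda_2$ on $F$, with $1<\lambda_2<\lambda_1$.

The map $BA$ is invertible on $E$, so $A$ is injective there. For small $\theta$, it follows that $\|A\xi\|\ge c'\|\xi\|$ on the cone $\|\xi_F\|\le\theta\|\xi_E\|$. All nonlinear remainders are $\mathcal O(\|\xi\|^2)$. On a small fixed ball, the update therefore preserves the cone and multiplies $\|\xi_E\|$ by at least $\lambda_2$, while the true residual has norm at least $c'\|\xi\|/2$.

Each step changes the norm by a bounded factor. An orbit starting in $E$ thus reaches a fixed fraction of the ball's radius, while still inside it, within $\mathcal O(\log(1/\varepsilon_0))$ blocks.

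(ii) Let $(x,y_{t-1})$ be the scaled error at which token $t$ is evaluated. Let $\rho_t$ and $A_{\alpha,t}$ now denote the true residual and scaled Jacobians at that point. The updates are exactly
$$x^+=x-\sum_tA_{1,t}^\top\rho_t,\qquad y_t=y_{t-1}-A_{2,t}^\top\rho_t.$$
All within-block errors are $\mathcal O(\|\xi\|)$, so Taylor's theorem gives $A_{1,t}x+A_{2,t}y_{t-1}=\rho_t+\mathcal O(\|\xi\|^2)$, uniformly over unit keys. With $\sigma=2-b\eta_1-\eta_2>0$, expanding the squares gives
$$\|\xi^+\|^2-\|\xi\|^2\le-\sigma\|\rho\|^2+C\|\rho\|\|\xi\|^2\le-\tfrac\sigma2\|\rho\|^2+C'\|\xi\|^4.$$
While $\|\xi\|\le2\varepsilon_0$, the last term is at most $16C'\varepsilon_0^4$. Summing over at most $3/(16C'\varepsilon_0^2)$ blocks proves both claims. □

### A.9 Proof of Proposition 5.1

Use the unscaled errors $x=u-u^*$ and $y=w-1$. For $\sigma\in\{A,B\}$, the linearized entrance residual is $r_\sigma=x^\top k_\sigma+v_\sigma y$. The combination
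$$z=r_A-4r_B=x^\top(k_A-4k_B)$$
depends only on the first layer. The mini-batch step $x^+=x-\frac12(r_Ak_A+r_Bk_B)$ gives
$$z^+=z+1.1\,r_A+1.6\,r_B.\tag{9}$$

During a run of key $\sigma$, let $e_t=x_t^\top k_\sigma+v_\sigma y_t$, where $x_t$ includes the virtual first-layer prefix. Then
$$e_t=(1-v_\sigma^2/2)\,e_{t-1}-r_\sigma/b.$$
The contraction factor is at most $31/32$. Write $|r|=|r_A|+|r_B|$. Over the first run, $\sum_t|e_t|=\mathcal O(|r|)$, so both layers move by $\mathcal O(|r|)$. The second run therefore starts with residual $\mathcal O(|r|)$ and ends with residual $\mathcal O(|r|/b)$. Since $x_b=x^+$, this is the residual of the closing key at the next block entrance.

Let $e$ be the entrance residual of the key that closed the previous block. By (9),
$$z^+=\begin{cases}2.1\,z+6e&\text{if that key was }k_B,\\0.6\,z+1.5e&\text{if that key was }k_A,\end{cases}\qquad|e^+|\le\frac Cb\big(|z|+|e|\big).$$
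For large $b$, the cone $|e|\le b^{-1/2}|z|$ is therefore invariant. We can start in it with $r_B=0$ and $r_A\ne0$, because the keys are linearly independent. Each block then multiplies $z$ by $2.1+\mathcal O(b^{-1/2})$ or $0.6+\mathcal O(b^{-1/2})$, according to the order of the previous block. This proves the first claim. The strong law of large numbers gives the second, since $2.1\cdot0.6=1.26$. □

## Limitations

The analysis covers two layers trained by plain gradient steps on the squared loss, near a memory that fits its stream. Decay, momentum and normalization of weights or features change the dynamics and are not treated. Instability means that a correct memory repels nearby states; it does not imply that the weights become unbounded. We ran no experiments, so we do not know how often trained models encounter unstable blocks, or whether residual transport improves language modeling.
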